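# Edge differentially private estimation in a directed network model with covariates and unrestricted degree parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency results for private estimation in the directed $\beta$-model with covariates require the degree parameters to be at most a small multiple of $\log n$. We remove this restriction. Regard the Fisher information of the degree parameters as a weighted graph, with resistance diameter $R$ and minimum cut $\chi$. For bounded, well-conditioned covariate effects and every configuration of the degree parameters, we show that the optimal sup-norm error under $\epsilon$-edge differential privacy is $\sqrt R+1/(\epsilon\chi)$ up to logarithmic factors, whenever this quantity is small. One polynomial-time mechanism attains this rate without knowing the configuration. It can be consistent for parameters as large as $n^{2/3-o(1)}$. It also converges at a polynomial rate on networks where no estimator based on the usual Laplace release is consistent.

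## 1 Introduction

Nodes of a real network differ widely in how many links they send and receive, and they tend to link to similar nodes. The $\beta$-model with covariates [2, 3] describes both effects. When the links are confidential, its parameters should be estimated under differential privacy [4].

Karwa and Slavković [5] studied the $\beta$-model with Laplace noise added to the degrees, and Yan [6] included covariates. Luo, Qin and Xu [1] treated the directed model. Let $\rho_n$ bound the absolute log-odds of the edges, let $\lambda_n/n^2$ bound the inverse profile information for the homophily parameter $\gamma$, and put $\tilde\epsilon=1+8/\epsilon$. Their Theorem 1 gives, for the degree parameter $\theta$ and for $\gamma$,
$$
\|\hat\theta-\theta^*\|_\infty=O_p\Big(e^{3\rho_n}\tilde\epsilon\sqrt{\tfrac{\log n}{n}}\Big),\qquad
\|\hat\gamma-\gamma^*\|_\infty=O_p\Big(\frac{\varpi_n\lambda_n\log n}{n}\Big), \tag{1}
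$$
where $\varpi_n\ge e^{9\rho_n}\tilde\epsilon^2$. Their hypotheses imply
$$
e^{9\rho_n}\tilde\epsilon\lambda_n=o\big(\sqrt{n/\log n}\big), \tag{2}
$$
and hence $\rho_n\le(\log n)/18$ eventually. They observe that the whole configuration of the parameters should matter, and they ask whether the conditions can be relaxed.

Other work leaves this question open. Chang et al. [7] perturb individual edges. Mandal and Nandy [8] find private minimax $\ell_2$ rates for bounded parameters without covariates. The papers [9, 10] treat private Bradley–Terry estimation on random comparison graphs. Without privacy, Yan, Li and Zhang [11] allow logarithmically growing degree parameters. Effective resistance is known to govern non-private Bradley–Terry estimation [12, 13, 14], but there the graph is observed and the guarantees rely on bounded log-odds between compared items.

Unrestricted parameters create two difficulties. The graph of informative node pairs is unknown and has to be learned privately. Also, two nodes may be linked only through a long chain of informative pairs, along which small biases accumulate.

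Our contributions are as follows. Theorem 1 bounds the error of a new private estimator with no condition on the size of $\theta^*$. For bounded $\gamma^*$ it improves both rates in (1). Theorem 2 gives a lower bound around every configuration, which matches up to logarithms when the covariates are well conditioned. Proposition 1 shows that the release used in [1] cannot achieve these rates.

The construction uses several known devices: the tetrad likelihood [2, 15, 16], pairwise comparison counts [17], adding one to a denominator to remove bias [18], the sparse vector technique [19], Lipschitz extension by linear programming [21], private sums on paths and trees [22, 23], and minimal expected subgraph counts [25]. Local estimates are also aligned into a global one in [13]. The privacy lower bound uses a standard coupling argument [24].

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

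## 2 Model and differential privacy

### 2.1 Directed $\beta$-model with covariates

Let $\mu(x)=e^x/(1+e^x)$. The edge indicators $a_{ij}$, $i\ne j$, are independent, with
$$P(a_{ij}=1)=\mu(Z_{ij}^\top\gamma+\alpha_i+\beta_j).$$
We set $\beta_n=0$ and $\theta=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{n-1})$. The covariates are public, $\|Z_{ij}\|_\infty\le q$, and $\gamma^*\in\Gamma=[-\bar\gamma,\bar\gamma]^p$. The positive constants $p,q,\bar\gamma$ are known. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on them. Put $\kappa=pq\bar\gamma$ and $L=\log n$.

Represent node $i$ by a *sender* $i$ and a *receiver* $n+i$. These form the two *sides* of $V=\{1,\dots,2n\}$. A *dyad* is a pair $\{i,n+j\}$ with $i\ne j$. Define
$$x_i=\alpha_i^*,\quad x_{n+j}=-\beta_j^*,\quad A_{i,n+j}=a_{ij}=1-A_{n+j,i},\quad z_{i,n+j}=Z_{ij}=-z_{n+j,i}.$$
For every dyad, in either order,
$$
\mu_{kl}:=P(A_{kl}=1)=\mu(x_k-x_l+z_{kl}^\top\gamma^*)\asymp e^{-(x_l-x_k)_+},\qquad w_{kl}:=\mu_{kl}\mu_{lk}\asymp e^{-|x_k-x_l|}. \tag{3}
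$$
All these quantities are zero for pairs that are not dyads.

With sums over dyads, let $\mathcal E(\phi)=\sum w_{kl}(\phi_k-\phi_l)^2$ and
$$
R=\max_{\phi}\frac{(\max\phi-\min\phi)^2}{\mathcal E(\phi)},\qquad \chi=\min_{\emptyset\ne U\subsetneq V}\mathcal E(1_U),\qquad W=\sum w_{kl},
$$
$$
h=\min_{\|u\|_2=1}\ \min_\phi\sum w_{kl}(u^\top z_{kl}-\phi_k+\phi_l)^2 .
$$
Thus $R$ is the largest effective resistance and $\chi$ is the minimum cut. The number $h$ is the least eigenvalue of the profile information for $\gamma$.

Let $v_k=\sum_l w_{kl}$, and let $K$ be the number of distinct integers $\lfloor x_k\rfloor$. Put $\ell=\min(K,L)$ and $\rho_n=\max_{i\neq j}|\alpha_i^*+\beta_j^*|+pq\|\gamma^*\|_\infty$. Then
$$
v_k\ge\chi\ge 1/R,\qquad n\chi\le W\le n^2,\qquad h\lesssim W,\qquad K\le 2n,\qquad K\lesssim1+\rho_n. \tag{4}
$$

### 2.2 Differential privacy

A mechanism $\mathcal M$ is *$\epsilon$-edge differentially private* if $P(\mathcal M(a)\in E)\le e^\epsilon P(\mathcal M(a')\in E)$ for all events $E$ and all graphs $a,a'$ that differ in one edge. We take $0<\epsilon\le1$, possibly depending on $n$. A larger budget is handled by using $\epsilon=1$.

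Let $\mathrm{Lap}(b)$ have density $e^{-|x|/b}/(2b)$. We use three standard facts [4, 19, 20].

- If one edge changes a vector by at most $\Delta$ in $\ell_1$ norm, then adding independent $\mathrm{Lap}(\Delta/\epsilon)$ variables is $\epsilon$-private.
- If one edge changes scores $s(y)$, $y\in\mathcal Y$, by at most $\Delta$, then drawing $y$ with probability proportional to $e^{-\epsilon s(y)/(2\Delta)}$ is $\epsilon$-private. With probability at least $1-e^{-t}$, the drawn score exceeds the minimum by at most $2\Delta(\log|\mathcal Y|+t)/\epsilon$.
- Privacy losses add under adaptive composition.

### 2.3 Estimation using private network statistics

Put $\epsilon'=\epsilon/2$ and $\Delta=e^{2\kappa+2}$. Let $\Lambda\ge\Delta$ be a sufficiently large constant. All noise variables are independent.

Assign the $2n$ vertices independently and uniformly to three *groups*. A dyad inside a group gets label $0$. Every other dyad gets an independent uniform label in $\{1,2,3,4\}$. Write $A^{(s)}_{kl}$ for $A_{kl}$ times the indicator of label $s$.

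**Step 1 (cells).** Release $\sum_lA^{(0)}_{kl}+\mathrm{Lap}(2/\epsilon')$ for each $k$. For each side and group, scan the vertices in increasing order of this score. The first vertex is a *pivot* and opens a *cell*. If $l$ is the latest pivot, the next vertex $k$ becomes a pivot and opens a new cell when
$$
g_{kl}+\nu_k>\nu'_l,\qquad g_{kl}=\sum_j\big(A^{(0)}_{kj}A^{(0)}_{jl}-\Delta A^{(0)}_{lj}A^{(0)}_{jk}\big).
$$
Otherwise $k$ joins the cell of $l$. Here $\nu_k,\nu_l'\sim\mathrm{Lap}(8\Delta/\epsilon')$. Release the cells.

**Step 2 (tree).** A *block* is a pair of cells $S,T$ on opposite sides and in different groups. For both orders of each block, release
$$\hat N(S,T)=\sum_{k\in S,\,l\in T}A^{(1)}_{kl}+\mathrm{Lap}(2/\epsilon').$$
Let $\hat c(S,T)=\min\{\hat N(S,T),\hat N(T,S)\}$, and call the block *visible* if $\hat c\ge L^2/\epsilon$. If the visible blocks do not connect all cells, output zero. Otherwise let $\mathcal T$ be a shortest-path tree of visible blocks, with lengths $1/\hat c$, rooted at any cell. Put $\hat v_S=\max\{L,\max_T\hat c(S,T)/|S|\}$.

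**Step 3 (homophily).** A *type* is a sequence $Q=(S_1,S_2,S_3,S_4)$ of cells, where $S_1$ consists of senders and each $(S_i,S_{i+1})$ is a visible block. Indices are taken modulo 4, and cells may repeat. Let $\bar Q=(S_1,S_4,S_3,S_2)$ and $\hat N_i=\hat N(S_i,S_{i+1})$. Define
$$
\hat M_Q=\prod_i\frac{\hat N_i}{|S_i|},\quad
\hat\Phi_Q=\min_i\min\Big\{\hat M_Q,\hat N_i,\frac{\hat N_{i-1}\hat N_i}{|S_i|}\Big\},\quad
\omega_Q=\min\Big\{\frac{\hat\Phi_Q}{\hat M_Q},\frac{\hat\Phi_{\bar Q}}{\hat M_{\bar Q}}\Big\}. \tag{5}
$$
A *tetrad* of type $Q$ is a sequence $\tau=(k_1,\dots,k_4)$ of distinct vertices $k_i\in S_i$ such that every $\{k_i,k_{i+1}\}$ is a dyad. Put $\omega_\tau=\omega_Q$, $X_\tau=\prod_iA^{(4)}_{k_ik_{i+1}}$ and $z_\tau=\sum_iz_{k_ik_{i+1}}$. The tetrad score is
$$\Psi(\gamma)=\sum_\tau\omega_\tau X_\tau z_\tau\,\mu(-z_\tau^\top\gamma).$$
For $f\ge0$, let
$$
\mathrm{LP}(f)=\max\Big\{\sum_\tau y_\tau f_\tau:\ 0\le y_\tau\le\omega_\tau X_\tau,\ \ \sum_{\tau\ni e}y_\tau\le L^6\text{ for every dyad }e\Big\}.
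$$
Each coordinate of $\bar\Psi(\gamma)$ is defined as $\mathrm{LP}(f_+)-\mathrm{LP}(f_-)$, where $f_\tau$ is that coordinate of $z_\tau\mu(-z_\tau^\top\gamma)$. Draw $\hat\gamma$ from $\Gamma\cap n^{-3}\mathbb Z^p$ with probability proportional to $\exp\{-\epsilon'\|\bar\Psi(\gamma)\|_\infty/(16qL^6)\}$.

**Step 4 (within cells).** Use $s=2$ for sender cells and $s=3$ for receiver cells. For $k\ne l$ in a cell $S$, put $r_{kk}=1$ and
$$
r_{kl}=\min\Bigg\{\Lambda,\ \frac{\sum_jA^{(s)}_{kj}A^{(s)}_{jl}\,e^{-(z_{kj}+z_{jl})^\top\hat\gamma}}{\max\{1+\sum_jA^{(s)}_{lj}A^{(s)}_{jk},\ \hat v_S/\Lambda\}}\Bigg\},\qquad U_k=\frac1{|S|}\sum_{l\in S}r_{kl}.
$$
Release $\tilde U_k=U_k+\mathrm{Lap}(4\Lambda^2/(\epsilon'\hat v_S))$.

**Step 5 (between cells).** For both orders of each edge $\{S,T\}$ of $\mathcal T$, let $Y(S,T)$ be the projection onto $[\hat N(S,T)/\Lambda,\ \Lambda\hat N(S,T)]$ of
$$
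\sum_{l\in T}U_l\min\Big\{\sum_{k\in S}A^{(4)}_{kl}e^{-z_{kl}^\top\hat\gamma/2},\ \Lambda\Big(\frac{\hat N(S,T)}{|T|}+L\Big)\Big\}.
$$
The *increment* of the edge from a parent $T$ to its child $S$ is $\log Y(S,T)-\log Y(T,S)$.

Let $m$ be the number of cells and $B=1+\log_2m$. Split $\mathcal T$ into heavy paths, which always continue into a largest subtree, and call their dyadic subintervals *segments*. There are at most $2m$ segments. Each edge lies in at most $B$ of them, and each path from the root is a disjoint union of at most $B^2$. Release the sum of the increments on each segment plus $\mathrm{Lap}(B\sigma/\epsilon')$, where
$$\sigma=8\Lambda^4\max_T\sum_{S:\{S,T\}\in\mathcal T}1/\hat c(S,T).$$
Let $\hat\psi_S$ be the resulting noisy sum from the root to $S$. Finally, for $k\in S$, set
$$\hat x_k=\hat\psi_S+\log\max(\tilde U_k,1/\Lambda),\qquad \hat\alpha_i=\hat x_i-\hat x_{2n},\qquad\hat\beta_j=\hat x_{2n}-\hat x_{n+j}.$$

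For fixed $p$, the procedure runs in polynomial time.

## 3 Principal results

### 3.1 Consistency

**Theorem 1.** *The estimator $(\hat\theta,\hat\gamma)$ is $\epsilon$-edge differentially private. For any sequence of true parameters such that*
$$
R+\frac1{\epsilon\chi}+\frac n{\epsilon h}\le L^{-10}, \tag{6}
$$
*it satisfies*
$$
\|\hat\gamma-\gamma^*\|_\infty=O_p(\delta_n),\qquad \delta_n=\frac{\ell^8\sqrt W}{h}+\frac{L^{13}}{\epsilon h},
$$
$$
\|\hat\theta-\theta^*\|_\infty=O_p\Big(\ell^3\sqrt{RL}+\frac{\ell^7L}{\epsilon\chi}+\ell^2\min\{K,\sqrt{RW}\}\,\delta_n\Big).
$$
*In particular, put $\zeta_n=\sqrt R+1/(\epsilon\chi)$. If $(W/h)L^{15}\zeta_n\to0$, then (6) holds for large $n$ and*
$$
\|\hat\theta-\theta^*\|_\infty=O_p\Big(\frac WhL^{15}\zeta_n\Big),\qquad
\|\hat\gamma-\gamma^*\|_\infty=O_p\Big(\frac WhL^{13}\Big\{\frac1{\sqrt W}+\frac1{\epsilon W}\Big\}\Big). \tag{7}
$$

**Corollary 1.** *Suppose $h\ge n^2/\lambda_n$ and (2) holds, as is the case under the hypotheses of [1, Theorem 1]. Then*
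$$
\|\hat\theta-\theta^*\|_\infty=O_p\Big((1+\rho_n)^3e^{\rho_n/2}\sqrt{\tfrac{\log n}n}\Big),\qquad
\|\hat\gamma-\gamma^*\|_\infty=O_p\Big(\frac{(1+\rho_n)^8\lambda_n}n\Big).
$$

Compared with (1), both bounds lose their dependence on $\epsilon$ and improve exponentially in $\rho_n$.

**Remark 1.** The ratio $W/h$ measures how close the covariates are to being collinear with the degree effects. It is bounded for standard covariates, whatever the configuration. Let $Z_{ij}=F(X_i,X_j)$ be bounded, with i.i.d. attributes $X_i$ and nonrandom $\theta^*$. Suppose that
$$Z^\circ_{ij}=Z_{ij}-E(Z_{ij}|X_i)-E(Z_{ij}|X_j)+EZ_{ij}$$
has a fixed nonsingular covariance.

Replacing $Z$ by $Z^\circ$ does not change the minimum defining $h$. Replacing the weights by the nonrandom $e^{-|x_k-x_l|}$ changes it by a bounded factor. The weighted Gram matrix of $Z^\circ$ then has a mean with eigenvalues of order $W$, and entrywise variance $O(nW)$. The $Z^\circ$ of different unordered pairs are uncorrelated, so projecting out the degree effects removes only $O_p(n)$. Hence $h\asymp W$ with probability tending to one whenever $W/n\to\infty$.

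### 3.2 Lower bounds

Fix any $(\theta^*,\gamma^*)$, and let $\mathcal B=\{(\theta,\gamma):\|\theta-\theta^*\|_\infty\le1,\ \gamma\in\Gamma\}$. By (3), the quantities $R,\chi,W,h$ vary by bounded factors on $\mathcal B$.

**Theorem 2.** *There is a constant $c_0>0$ such that every $\epsilon$-edge differentially private estimator $(\tilde\theta,\tilde\gamma)$ satisfies*
$$
\sup_{\mathcal B}P\big(\|\tilde\theta-\theta\|_\infty\ge c_0\min\{1,\zeta_n\}\big)\ge\tfrac14,\qquad
\sup_{\mathcal B}P\Big(\|\tilde\gamma-\gamma\|_\infty\ge c_0\min\Big\{1,\frac1{\sqrt W}+\frac1{\epsilon W}\Big\}\Big)\ge\tfrac14 .
$$

Thus, when $W/h$ is at most polylogarithmic, (7) is optimal up to logarithms around every configuration. This holds even against estimators that are told $\mathcal B$.

The release in [1] consists of the in- and out-degrees, each with independent noise of mass proportional to $e^{-\epsilon|k|/2}$, together with $\sum Z_{ij}a_{ij}$ plus Laplace noise.

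**Proposition 1.** *Let $n$ be even. Put $\alpha_i^*=-\beta_i^*=\rho$ for $i\le n/2$, and $\alpha_i^*=\beta_i^*=0$ otherwise. Let $Z_{ij}=0$ between the two halves, and suppose $h\asymp n^2$. Fix $\epsilon$ and $b\in(3/2,2)$. The laws of the release in [1] under $\rho=bL$ and under $\rho=bL+1$ have total variation distance tending to zero. Hence no estimator based on that release is consistent in both cases. In both cases, the estimator of Section 2.3 satisfies $\|\hat\theta-\theta^*\|_\infty=O_p(n^{b/2-1}\sqrt L)$.*

## 4 Examples

Assume $h\asymp W$. Impossibility below refers to uniform consistency on $\mathcal B$.

### 4.1 The simulation design of [1]

Let $\alpha_i^*=\beta_i^*=bL(n-i)/(n-1)$, with $b>0$ and $\epsilon$ fixed. Then $v_1\asymp n^{1-b}/L$. Every vertex has weight $\gtrsim v_1$ towards the opposite-side vertices whose parameter is at most 1. There are $\asymp n/L$ such vertices on each side, and the dyads among them have weight $\asymp1$. So $R\lesssim1/v_1$, and (4) gives
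$$\chi\asymp1/R\asymp n^{1-b}/L.$$
Private consistent estimation is therefore possible exactly when $b<1$. Condition (2) covers at most $b\le1/36$. The failure at $b=1$ in the simulations of [1] is unavoidable asymptotically.

### 4.2 A linear hierarchy

Let $\alpha_i^*=-\beta_i^*=\rho(n-i)/n$, with $1\le\rho\le n^{3/4}$. Cut the nodes into runs of about $n/\rho$ consecutive nodes. Dyads in the same or adjacent runs have weight $\asymp1$, and $v_k\asymp n/\rho$. Hence $\chi\asymp n/\rho$.

A uniform flow through the runs gives $R\lesssim\rho/n+\rho^3/n^2$. The test function $\phi=x$ and (4) give the reverse bound. Thus
$$\zeta_n\asymp\sqrt{\rho/n}+\rho^{3/2}/n+\rho/(n\epsilon).$$
Up to logarithms, private consistent estimation is possible exactly when $\rho\ll\min(n^{2/3},n\epsilon)$.

## 5 Discussion

The accuracy of private estimation is determined by two features of the information graph. Its resistance diameter gives the sampling error, and its minimum cut gives the cost of privacy.

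Three limitations remain. The bounds match only up to powers of $\log n$ and the factor $W/h$. We assume a known bound on $\gamma^*$, whereas [1] lets it grow slowly. Finally, we have not derived limiting distributions, and the mechanism has not been tuned for small networks.

## Appendix

Throughout, "w.h.p." means with probability at least $1-n^{-20}$. We take union bounds over polynomially many events without comment, enlarging constants as needed. Sections A.2–A.5 assume (6) and large $n$. In particular $v_k\ge\chi\ge L^{10}/\epsilon$.

### A.1 Privacy

Fix the groups and labels. Given the earlier releases, each dyad enters at most two releases:

- label 0 enters the two releases of Step 1;
- label 1 enters Step 2;
- labels 2 and 3 enter Steps 4 and 5;
- label 4 enters Steps 3 and 5.

It suffices to show that each release is $\epsilon'$-private. The scores in Step 1 and the counts in Step 2 have sensitivity at most 2.

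*The scan.* Fix its outcome, and change one dyad with endpoint $k$. This changes each statistic $g$ involving $k$ by at most $\Delta$. Shift $\nu_k$ to cancel the change in the comparison of $k$ with the preceding pivot. If $k$ is a pivot, also increase $\nu_k'$ by $\Delta$, and increase the variable $\nu$ of the next pivot by $2\Delta$. Do the same for the other endpoint. This translation has $\ell_1$ norm at most $8\Delta$. It maps noise that produces the given outcome on one graph to noise that produces it on the other. So the scan is $\epsilon'$-private.

*Step 3.* After a dyad $e$ is changed, a feasible $y$ remains feasible if we set $y_\tau=0$ for all $\tau\ni e$. Since $|f_\tau|\le4q$, each LP value has sensitivity at most $4qL^6$. So $\|\bar\Psi(\gamma)\|_\infty$ has sensitivity at most $8qL^6$.

*Step 4.* The map $(a,b)\mapsto\min\{\Lambda,a/\max(b,b_0)\}$ changes by at most $(|a-a'|+\Lambda|b-b'|)/b_0$. A dyad with label 2 or 3 affects only one cell $S$, through one vertex $k$. It changes each $r_{kl}$ and $r_{lk}$ by at most $2\Lambda^2/\hat v_S$. Hence it changes $(U_l)_{l\in S}$ by at most $4\Lambda^2/\hat v_S$ in $\ell_1$ norm.

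*Step 5.* A dyad with label 4 affects one increment, by at most $2\Lambda^3/\hat c$. A dyad with label 2 or 3 affects $U$ on one cell $T$. For each neighbour $S$ of $T$, it changes $\log Y(S,T)$ by at most
$$4\Lambda^4\Big(\frac1{|T|\hat v_T}+\frac{L}{\hat v_T\hat N(S,T)}\Big)\le\frac{8\Lambda^4}{\hat c(S,T)}.$$
So the increments have $\ell_1$ sensitivity at most $\sigma$, and the segment sums at most $B\sigma$. ∎

### A.2 The cells

A set $S$ on one side has *centre* $t_S$ if $t_S$ is one of the $K$ integers $\lfloor x_k\rfloor$ and $|x_k-t_S|\le4\kappa+4$ for all $k\in S$. For such sets on opposite sides, define
$$N(S,T)=|S||T|e^{-(t_T-t_S)_+},\qquad c(S,T)=|S||T|e^{-|t_S-t_T|}.$$
Unless both sets are singletons, at least half of their pairs are dyads. Then (3) gives $\sum\mu_{kl}\asymp N(S,T)$ and $\sum w_{kl}\asymp c(S,T)$. The upper bounds always hold.

**Lemma 1.** *The following hold w.h.p.*

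1. *The weight from any $k$ to any one group is $\asymp v_k$.*
2. *The cells have centres, which are distinct within each side and group. In particular $m\le6K$.*
3. *Every visible block has $\hat N\asymp N$ in both orders. For a constant $C_0$, every block with $c\ge C_0L^2/\epsilon$ is visible.*

*Proof.* Part 1 is Bernstein's inequality. Condition on the groups, and let $k,l$ have the same side and group.

If $x_k\ge x_l+2\kappa+1$, then $\mu_{kj}-\mu_{lj}\gtrsim w_{kj}+w_{lj}$ for every common neighbour $j$. So their expected scores differ by $\gtrsim v_k+v_l$. The score of $k$ deviates from its mean by $O(\sqrt{v_kL}+L/\epsilon)=o(v_k)$, and likewise for $l$. Hence $l$ is scanned before $k$.

Next, for every common neighbour $j$,
$$
\mu_{kj}\mu_{jl}\,e^{-(z_{kj}+z_{jl})^\top\gamma^*}=e^{x_k-x_l}\mu_{lj}\mu_{jk}, \tag{8}
$$
and $\mu_{kj}\mu_{jl}+\mu_{lj}\mu_{jk}\ge w_{kj}$. Let $G_{kl}$ be the sum of $\mu_{kj}\mu_{jl}+\mu_{lj}\mu_{jk}$ over $j$ in the group, so that $G_{kl}\gtrsim v_k$. By (8), $-Eg_{kl}\gtrsim G_{kl}$ if $x_k-x_l\le1$, and $Eg_{kl}\gtrsim G_{kl}$ if $x_k-x_l\ge4\kappa+3$. The fluctuation and the noise are $O(\sqrt{G_{kl}L}+L/\epsilon)=o(G_{kl})$, simultaneously for all pairs.

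So successive pivots increase by more than 1, and each vertex is within $4\kappa+3$ of its pivot. Take $t_S=\lfloor x_l\rfloor$, where $l$ is the pivot of $S$. This proves part 2.

Given the groups, the cells are independent of the remaining labels and dyads. Bernstein's inequality gives $N\lesssim\hat N+O(L/\epsilon)$ and $\hat N\lesssim N+L/\epsilon$. Part 3 follows. ∎

We need some deterministic notation. Call a pair of sets *short* if their centres differ by at most $10L$. Every pair with $c\ge1$ is short. In each partition used below, a set belongs to $O(\ell)$ short pairs, and the other pairs satisfy
$$\sum c(S,T)(1+|t_S-t_T|)^2=O(1).$$

A partition of $V'\subset V$ is *regular* if its sets have centres that are distinct on each side, and $\sum_{l\in V'}w_{kl}\gtrsim\chi$ for all $k\in V'$. Two such partitions will be used:

- the *classes*, which partition each side of $V$ by the value of $\lfloor x_k\rfloor$;
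- the sender cells of group 1 together with the receiver cells of group 2.

For a regular partition, let $f_+(t)=\max_S|S|e^{-|t_S-t|}$ over sender sets, and define $f_-(t)$ over receiver sets. Let $S^t$ and $T^t$ be the respective maximizers with the largest centre. The functions $\log f_\pm$ are 1-Lipschitz. The centres of $S^t$ and $T^t$ are nondecreasing in $t$, because $|a-t|-|a'-t|$ is nondecreasing in $t$ for $a<a'$.

For a sender set $S$ we have $\chi\lesssim\sum_T|T|e^{-|t_T-t_S|}\lesssim\ell f_-(t_S)+1$. Hence, for all sender sets $S$ and receiver sets $T$,
$$
f_-(t_S)\gtrsim\chi/\ell,\qquad f_+(t_T)\gtrsim\chi/\ell. \tag{9}
$$

### A.3 The tree

**Lemma 2.** *W.h.p. the visible blocks connect all cells, and:*

1. *$\sum1/c\lesssim\ell^3R$ along every path from the root of $\mathcal T$;*
2. *$c\gtrsim\chi/\ell^3$ on every edge of $\mathcal T$;*
3. *$\chi/\ell\lesssim\hat v_S\lesssim v_k$ for all $k\in S$.*

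*Proof.* Use the partition into classes. Put $G(t)=f_+(t)f_-(t)$ for integers $t$ between the smallest and the largest centre.

A pair of classes whose centres lie weakly on either side of $t$ has $c\le G(t)$. There are $O(\ell^2)$ short pairs of this kind. Such pairs contain all the dyads of some cut: take $\{k:\lfloor x_k\rfloor<t\}$ or $\{k:\lfloor x_k\rfloor\le t\}$, or any cut if $K=1$. Thus $G(t)\gtrsim\chi/\ell^2$. Both steps of the walk $T^t,S^t,T^{t+1}$ have $c\ge e^{-2}G(t)$.

We transfer this walk from classes to cells. Each class meets $O(1)$ cells. Call a cell *large* for a class if it contains a fixed small fraction of the class. Every class has a large cell; fix one as its representative. By Chernoff's bound, w.h.p. every class with at least $L^2$ vertices has a large cell in each group. The *home* of a class or cell $S$ is the maximizing class at $t_S$ on the opposite side. By (9), it has at least $L^2$ vertices.

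Suppose two classes have $c(S,T)\ge L^4$. One of them, say $T$, has at least $L^2$ vertices. Go from the representative of $S$ to a large cell of $T$ in another group. Continue to a large cell of the home of $T$, and then to the representative of $T$. With three groups, the cell in the home can be chosen so that both of these steps are blocks. All three blocks have $c\gtrsim c(S,T)$.

Similarly, any cell $S$ is joined to a large cell of its home by a block with $c\gtrsim|S|\chi/\ell$. Two more blocks with $c\gtrsim\chi/\ell$ lead to the representative of that home. All the blocks used are visible. This proves connectivity and the lower bound in part 3. The upper bound in part 3 follows from $c(S,T)/|S|\lesssim v_k$ and $v_k\ge L^2/\epsilon$.

Any two cells $S,T$ are therefore joined by $O(1+|t_S-t_T|)$ visible blocks, each with $c\gtrsim\chi/\ell^2$. We may also pass to a simple path, which has at most $6K$ blocks. So the two cells of a visible block are at distance $O(\ell^3/\chi)$. An edge of a shortest-path tree is itself a shortest path, which gives part 2.

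If $K\le L$, part 1 follows from the simple-path bound and $1/\chi\le R$. Otherwise $\ell=L$, and all distances are $O(D+L^2/\chi)$, where $D$ is the sum of $1/G(t)$ over all $t$ except the smallest. Let $\phi_k$ be the part of this sum with $t\le\lfloor x_k\rfloor$. By Cauchy–Schwarz,
$$
\mathcal E(\phi)\lesssim\sum_tG(t)^{-2}\sum_{(S,T)\text{ spanning }t}c(S,T)\,|t_S-t_T|\lesssim\sum_t\frac{L^3G(t)+1}{G(t)^2}\lesssim L^3D.
$$
Since $D^2\le R\,\mathcal E(\phi)$, we obtain $D\lesssim L^3R$. ∎

### A.4 The homophily parameter

Define types for the cells, or for a regular partition, using short pairs in place of visible blocks. Define $N_i,M_Q,\Phi_Q,\omega_Q^*$ by (5) with $N$ in place of $\hat N$. For the types of Step 3, Lemma 1 gives $\omega_Q\asymp\omega_Q^*$.

Write $m_i=|S_i|$, $c_i=c(S_i,S_{i+1})$ and $P_\tau=\prod_i\mu_{k_ik_{i+1}}$. Around a cycle, the total rise of the centres equals their total fall. So $M_Q=M_{\bar Q}=(c_1c_2c_3c_4)^{1/2}$, and
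$$
\omega_\tau^*P_\tau\asymp\frac{\Omega_Q}{m_1m_2m_3m_4},\qquad\Omega_Q:=\min(\Phi_Q,\Phi_{\bar Q})\le\min_ic_i. \tag{10}
$$
A given pair of sets lies in $O(\ell^2)$ types. Hence, for every dyad $e$,
$$
\sum_{\tau\ni e}\omega^*_\tau P_\tau\lesssim\ell^2w_e. \tag{11}
$$

Call a type *heavy* if all $c_i\ge C_0L^2/\epsilon$. Let $h_u(V')$ be the inner minimum in the definition of $h$, using only dyads inside $V'$. The next lemma shows that weighted tetrads retain the profile information.

**Lemma 3.** *For a regular partition of $V'$, let $I=\sum\omega_\tau^*P_\tau z_\tau z_\tau^\top$, summed over tetrads of heavy type. For every unit vector $u$,*
$$h_u(V')\lesssim\ell^2\,u^\top Iu+nL^5/\epsilon .$$

*Proof.* First we bound some weights from below. Let $S$ be a sender set, $T'$ a receiver set and $t$ an integer. Put $\pi=|S||T'|e^{-|t_S-t|-|t_{T'}-t|}$, and suppose $\pi\ge1$. We claim that
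$$
Q=(S,T^t,S^t,T')\quad\text{has}\quad\min_ic_i\ge\pi\quad\text{and}\quad\Omega_Q\ge\pi. \tag{12}
$$

Let $t_i$ be the centres, $d_i=|t_i-t|$ and $\sigma_i=m_ie^{-d_i}$. By maximality of $S^t$ and $T^t$, we have $N_i\ge c_i\ge\sigma_i\sigma_{i+1}\ge\pi$. Hence $M_Q\ge\pi^2\geq\pi$. It remains to bound
$$N_{i-1}N_i/m_i=m_{i-1}m_im_{i+1}\,e^{-(t_i-t_{i-1})_+-(t_{i+1}-t_i)_+}.$$
If one of the positive parts vanishes, this is at least $N_i$ or $N_{i-1}$. Otherwise it is at least $\sigma_{i-1}\sigma_i\sigma_{i+1}e^{d_i}$. One of $S_{i-1},S_{i+1}$ is a maximizer at $t$, say $\sigma_{i+1}=f_\pm(t)$. Then $\sigma_{i+1}e^{d_i}\ge f_\pm(t_i)\ge1$ by (9), so the product is at least $\pi$. The same argument applies to $\bar Q$, which proves (12).

Now we construct a test function $\phi$. Choose one uniform random vertex in each set, independently. Let $s_t$ and $s'_t$ be the vertices chosen in $S^t$ and $T^t$. Write $z(k,l)=u^\top z_{kl}$, and let $z[\cdot]$ be its sum around a closed sequence of four vertices. Define $\varphi$, up to a constant, by
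$$\varphi_t-\varphi_{t+1}=z(s'_t,s_t)+z(s_t,s'_{t+1}).$$
For a sender $k$ in a set $S$ with centre $a$, and a receiver $l$ in a set $T$ with centre $b$, put
$$\phi_k=\varphi_a+z(k,s'_a),\qquad\phi_l=\varphi_b-z(s'_b,s_b)-z(s_b,l).$$
Telescoping gives
$$
\phi_k-\phi_l-z(k,l)=z[k,s'_b,s_b,l]\ \pm\sum_{t=\min(a,b)}^{\max(a,b)-1}z[k,s'_t,s_t,s'_{t+1}]. \tag{13}
$$

This residual is $O(1+|a-b|)$. There are $O(nL)$ short pairs. So the pairs with $c(S,T)<e^2C_0L^2/\epsilon$ contribute $O(nL^5/\epsilon)$ to the weighted sum of squared residuals.

Consider any other pair $(S,T)$. A term of the sum in (13) vanishes unless $T^t\ne T^{t+1}$, so $O(\ell)$ terms of (13) remain. Take $k$ and $l$ uniform in $S$ and $T$. Each remaining term then involves four independent uniform vertices, of type $(S,T^b,S^b,T)$ or $(S,T^t,S^t,T^{t+1})$. Since $t$ lies between $a$ and $b$, (12) applies with $\pi\ge e^{-2}c(S,T)$. So the type is heavy and $c(S,T)\lesssim\Omega_Q$.

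By monotonicity of $T^t$, each type arises $O(\ell)$ times as $(S,T)$ and $t$ vary. Cauchy–Schwarz now gives
$$h_u(V')\lesssim\ell^2\sum_{Q\text{ heavy}}\Omega_Q\,E\,z[k_1,k_2,k_3,k_4]^2+nL^5/\epsilon,$$
where the $k_i\in S_i$ are independent and uniform.

A sequence with a repeated vertex has $z[\cdot]=0$. There are at most $n$ sender–receiver pairs that are not dyads, and $\Omega_Q\le m_im_{i+1}$. So sequences containing such a pair contribute $O(n\ell^2)$ to the sum over $Q$. By (10), the tetrads contribute $O(u^\top Iu)$. ∎

**Lemma 4.** *$\|\hat\gamma-\gamma^*\|_\infty=O_p(\delta_n)$.*

*Proof.* We proceed in four parts.

*(a) The information survives the splitting.* Apply Lemma 3 to the classes. By (6), the resulting matrix satisfies $\lambda_{\min}(I)\gtrsim h/\ell^2$.

Let $V'$ consist of the senders of group 1 and the receivers of group 2. Let $I^\circ$ be the part of $I$ that comes from tetrads inside $V'$. Its mean over the group assignment is $I/81$.

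In any entry of $I^{-1/2}I^\circ I^{-1/2}$, the coefficients of the tetrads have absolute sum at most 1. By (11), those of the tetrads through one vertex have absolute sum $O(n\ell^4/h)$. Tetrads with no common vertex fall in $V'$ independently. So each entry has variance $O(n\ell^4/h)=o(1)$. Thus $I^\circ\succeq I/100$ with probability tending to one.

For any $\phi$, the number $u^\top z_\tau$ is the sum of the four residuals $u^\top z_{kl}-\phi_k+\phi_l$ around $\tau$. So (11) gives $u^\top I^\circ u\lesssim\ell^2h_u(V')$. Therefore $h_u(V')\gtrsim h/\ell^4$ for all unit $u$.

Apply Lemma 3 again, now to the cells of $V'$, and call the resulting matrix $I'$. By (6),
$$\lambda_{\min}(I')\gtrsim h/\ell^6. \tag{14}$$

*(b) A variance bound.* Condition on the groups and cells, and optionally also on the labels. Let $b_\tau$ be fixed coefficients with $|b_\tau|\lesssim\omega_\tau^*$. We claim that
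$$\operatorname{Var}\Big(\sum_\tau b_\tau X_\tau\Big)\lesssim\ell^4W. \tag{15}$$

Tetrads with no common dyad are independent. Otherwise, $|\operatorname{Cov}(X_\tau,X_{\tau'})|$ is at most $2P_\tau$ times the product of the $\mu_{kl}$ over the dyads of $\tau'$ that are not in $\tau$.

Fix $\tau$ and the type $Q$ of $\tau'$, and sum this product over $\tau'$. In the notation of $Q$, the sum is:

- $O(M_Q/N_i)$ if only the dyad in position $i$ is shared;
- $O(M_Qm_i/(N_{i-1}N_i))$ if exactly the two dyads meeting in $S_i$ are shared;
- $O(1)$ otherwise, since all four vertices then belong to $\tau$.

Each of these is $O(M_Q/\Phi_Q)=O(1/\omega_Q^*)$. There are $O(\ell^2)$ possible types $Q$, and $\sum\omega_\tau^*P_\tau\lesssim\ell^2W$ by (11). This proves (15).

*(c) The constraints in LP are inactive.* Fix a type and, say, the first dyad $(k_1,k_2)$ of a tetrad. Put $\bar\mu_i=N_i/(m_im_{i+1})$. By Chernoff's bound, w.h.p. there are $O(L(1+m_3\bar\mu_2))$ vertices $k_3\in S_3$ with $A_{k_2k_3}=1$. Likewise there are $O(L(1+m_4\bar\mu_4))$ vertices $k_4\in S_4$ with $A_{k_4k_1}=1$.

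For $k_3\neq k_1$ and $k_4\ne k_2$, the dyads $\{k_3,k_4\}$ are independent of these two sets. A further application of Chernoff's bound shows that the number of completions with $X_\tau=1$ is
$$
\lesssim L^3(1+m_3\bar\mu_2\bar\mu_3+m_4\bar\mu_3\bar\mu_4+m_3m_4\bar\mu_2\bar\mu_3\bar\mu_4)\lesssim L^3M_Q/\Phi_Q .
$$
Thus $\sum_{\tau\ni e}\omega_\tau X_\tau\lesssim\ell^2L^3=o(L^6)$ for every dyad $e$. Hence $\bar\Psi=\Psi$ on $\Gamma$.

*(d) Conclusion.* Condition on the labels and on Steps 1 and 2. Reversing a tetrad preserves its dyads and its weight, and changes the sign of $z_\tau$. The reversed tetrad $\bar\tau$ satisfies $P_\tau=e^{z_\tau^\top\gamma^*}P_{\bar\tau}$. So $E\Psi(\gamma^*)=0$, and (15) gives $\|\Psi(\gamma^*)\|_\infty=O_p(\ell^2\sqrt W)$.

Next, $\sum\omega_\tau X_\tau z_\tau z_\tau^\top$ dominates a constant times $\sum\omega^*_\tau X_\tau z_\tau z_\tau^\top$, with the latter sum restricted to heavy types in $V'$. Given the groups and cells, the latter matrix has mean $4^{-4}I'$. By (15) and (6), its fluctuation is $O_p(\ell^2\sqrt W)=o_p(h/\ell^6)$. Since $|z_\tau^\top\gamma|\le4\kappa$ on $\Gamma$, (14) implies that, with probability tending to one,
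$$\|\Psi(\gamma)-\Psi(\gamma^*)\|_2\gtrsim h\ell^{-6}\|\gamma-\gamma^*\|_2\qquad\text{for all }\gamma\in\Gamma.$$

By (c), $\Psi$ is $O(n^2L^6)$-Lipschitz, so the grid costs $O(1)$. The guarantee in Section 2.2 then gives $\|\Psi(\hat\gamma)\|_\infty=O_p(\ell^2\sqrt W+L^7/\epsilon)$. The lemma follows. ∎

### A.5 Proof of Theorem 1

It remains to bound the error of $\hat\theta$. Condition on the labels and on Steps 1 and 2. Besides Lemmas 1 and 2, Bernstein's inequality for the labels gives two facts w.h.p.:

- for $k\ne l$ in one cell, the sum of $\mu_{lj}\mu_{jk}$ over those $j$ for which both dyads have label $s$ is $\asymp v_k$;
- a constant fraction of the pairs in each visible block are dyads with label 4.

Replacing $\hat\gamma$ by $\gamma^*$ multiplies each $U_k$ and each $Y(S,T)$ by $\exp\{O(\|\hat\gamma-\gamma^*\|_\infty)\}$. This is a deterministic statement, and the truncations preserve it. We first analyse the quantities computed with $\gamma^*$.

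*Within cells.* Let $r^0_{kl}$ be $r_{kl}$ without its two truncations. Write its denominator as $1+D$, where $D=\sum_jD_j$ and $D_j=A^{(s)}_{lj}A^{(s)}_{jk}$. If the $j$th term of the numerator is nonzero, then $D_j=0$. By independence across $j$ and (8),
$$
Er^0_{kl}=e^{x_k-x_l}\sum_jED_j\;E\frac1{1+D-D_j}=e^{x_k-x_l}\,E\Big[\sum_j\frac{D_j}{D}\,1_{\{D>0\}}\Big]=e^{x_k-x_l}P(D>0).
$$
Since $ED\asymp v_k\ge L^{10}$, the bias is smaller than any power of $1/n$.

Bernstein's inequality gives $r^0_{kl}=e^{x_k-x_l}+O(\sqrt{L/v_k})$ w.h.p. By Lemma 2(3), the truncations are inactive w.h.p. once $\Lambda$ is large. Define $\psi_S=-\log(|S|^{-1}\sum_{l\in S}e^{-x_l})$. Then, for $k\in S$,
$$
EU_k=e^{x_k-\psi_S}+O(n^{-10}),\qquad\operatorname{Var}r_{kl}\lesssim L/v_k,\qquad U_k=e^{x_k-\psi_S}+O(\sqrt{L/\chi})\ \text{ w.h.p.} \tag{16}
$$

*One edge of the tree.* Fix an ordered edge $(S,T)$, and abbreviate $N=N(S,T)$ and $c=c(S,T)$. For $l\in T$, put
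$$\Sigma_l=\sum_{k\in S}A_{kl}^{(4)}e^{-z_{kl}^\top\gamma^*/2},\qquad b_l=E\Sigma_l\lesssim N/|T|.$$
Let $y(S,T)=\sum_lb_le^{x_l-\psi_T}$, which is $\asymp N$. The identity $\mu_{kl}e^{x_l-z_{kl}^\top\gamma^*/2}=\mu_{lk}e^{x_k-z_{lk}^\top\gamma^*/2}$ gives
$$y(S,T)/y(T,S)=e^{\psi_S-\psi_T}. \tag{17}$$

Let $\eta=\sum_lU_l\Sigma_l/y(S,T)-1$. The vectors $U$ and $\Sigma$ use different labels, so they are independent. Hence $E\eta=O(n^{-10})$.

The variables $r_{ll'}$ for disjoint pairs are independent, and $v_l$ is constant on $T$ up to a bounded factor. So (16) gives $\operatorname{Var}(\sum_lb_lU_l)\lesssim N^2L/(|T|v_l)$. Since $c\le N$ and $c\lesssim|T|v_l$,
$$E\eta^2\lesssim\frac1N+\frac L{|T|v_l}\lesssim\frac Lc .$$
By Bernstein's inequality given $U$, together with (16) and Lemma 2(2), w.h.p.
$$|\eta|\lesssim\varsigma:=\ell^{3/2}\sqrt{L/\chi}=o(1).$$

For large $\Lambda$, the caps on $\Sigma_l$ and the projection are also inactive w.h.p. Thus $\log(Y/y)$ agrees w.h.p. with
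$$\xi(S,T)=\log(1+\eta)\,1_{\{|\eta|\le C\varsigma\}},$$
for a suitable constant $C$. Using $|\log(1+\eta)-\eta|\le\eta^2$ for $|\eta|\le1/2$, we obtain
$$|\xi|\lesssim\varsigma,\qquad|E\xi|+E\xi^2\lesssim L/c. \tag{18}$$

*Paths.* The variable $\xi(S,T)$ depends only on the label-4 dyads of its block and on the dyads used in Step 4 for $T$. Different cells use disjoint dyads in Step 4. So along a path from the root, the variables $\xi(\text{child},\text{parent})$ are independent. The same is true of the variables $\xi(\text{parent},\text{child})$.

Apply Bernstein's inequality to each of the two sums, and take a union bound over the $m$ paths. Note that $\log m\le B\lesssim\ell$. By (17), (18) and Lemma 2(1), the sum of the increments up to $S$ differs from $\psi_S-\psi_{\rm root}$ by
$$O_p\big(\sqrt{\ell\cdot\ell^3RL}+\ell\varsigma+\ell^3RL\big)=O_p(\ell^3\sqrt{RL}),$$
uniformly in $S$.

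*Privacy noise.* Every cell lies in $O(\ell)$ visible blocks, so $\sigma\lesssim\ell^4/\chi$. The noise in $\hat\psi$ is therefore uniformly $O_p(B^4\sigma/\epsilon)=O_p(\ell^8/(\epsilon\chi))$. By Lemma 2(3), the noise in $\tilde U$ is uniformly $O_p(\ell L/(\epsilon\chi))=o_p(1)$.

*Restoring $\hat\gamma$.* A path from the root has at most $6K$ edges. By Cauchy–Schwarz, its number of edges is also at most
$$\Big(\sum1/c\Big)^{1/2}\Big(\sum c\Big)^{1/2}\lesssim\ell^{3/2}\sqrt{RW}.$$
By Lemma 4, using $\hat\gamma$ in place of $\gamma^*$ adds $O_p(\ell^2\min\{K,\sqrt{RW}\}\delta_n)$.

Together with (16), these estimates bound $\max_k|\hat x_k-x_k+\psi_{\rm root}|$ by the stated rate. The constant $\psi_{\rm root}$ cancels in $\hat\theta$.

Finally, (4) gives $n/(\epsilon h)\le(W/h)/(\epsilon\chi)$ and $W/h\gtrsim1$. So $(W/h)L^{15}\zeta_n\to0$ implies (6). To obtain (7), bound the minimum by $\sqrt{RW}$ for the first term of $\delta_n$, and by $K\le2W/\chi$ for the second. ∎

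### A.6 Proof of Corollary 1

Every dyad has weight at least $e^{-\rho_n}/4$. The unweighted graph of dyads has Laplacian spectral gap $n-2$. Hence $1/\chi\le R\lesssim e^{\rho_n}/n$. Also $\lambda_n\gtrsim1$ by (4).

By (2), each term on the left of (6) is $o(n^{-1/2})$, and $1/\epsilon=o(\sqrt n)$. Since $\ell\le K\lesssim1+\rho_n$ and $W\le n^2$, we get $\delta_n\lesssim(1+\rho_n)^8\lambda_n/n$.

The last two terms in the bound for $\hat\theta$ are at most constant multiples of $(1+\rho_n)^7e^{\rho_n}\tilde\epsilon L/n$ and $(1+\rho_n)^{11}\lambda_n/n$. By (2), both are $o(\sqrt{L/n})$. ∎

### A.7 Proof of Theorem 2

It suffices to find two points of $\mathcal B$, at the required distance, whose output laws are within total variation $1/2$.

Take $\phi$ with $\max\phi-\min\phi=1$ and $\phi_{2n}=0$. Replace $x$ by $x+s\phi$, where $0<s\le1$. This moves $\theta$ by an amount between $s/2$ and $s$ in sup norm.

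First let $\phi$ attain $R$. The Kullback–Leibler divergence between the two networks is $O(s^2\mathcal E(\phi))=O(s^2/R)$. By Pinsker's inequality, $s$ may be a small multiple of $\min(1,\sqrt R)$.

Next let $\phi$ be the indicator of the side of a minimum cut that does not contain $2n$. The two networks can be coupled so that they differ in $O(s\chi)$ edges on average. Changing one edge changes the output law by at most $e^\epsilon-1\le2\epsilon$ in total variation. So $s$ may be a small multiple of $\min\{1,1/(\epsilon\chi)\}$.

For $\gamma$, move one coordinate by $s\le\min(1,\bar\gamma)$ within $\Gamma$. The divergence is $O(s^2W)$, and the expected number of differing edges is $O(sW)$. The same two arguments apply. ∎

### A.8 Proof of Proposition 1

Dyads within a half have weight $\asymp1$. Dyads between the halves have weight $\asymp\pi:=\mu(-\rho)\asymp n^{-b}$. Thus $K=2$, $W\asymp n^2$ and $\chi\asymp1/R\asymp n^{2-b}$. Theorem 1 gives the stated rate.

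Let $P_\infty$ be the law of the release when every edge between the halves takes its more likely value. We show that both laws in the proposition approach $P_\infty$. Condition on the edges within the halves, whose law does not depend on $\rho$.

Let $\mathcal S$ be the set of dyads between the halves that take their less likely value. Each belongs to $\mathcal S$ independently with probability $\pi$. With probability $1-O(n^3\pi^2)\to1$, the set $\mathcal S$ is a matching. In that case it shifts the degree of each vertex in its vertex set $V(\mathcal S)$ by $\pm1$, with a sign that depends only on the vertex. It does not affect $\sum Z_{ij}a_{ij}$.

We may therefore consider the mixture in which exactly the degrees in $V(\mathcal S)$ are shifted in this way. For one noisy degree, the likelihood ratio of the shift has mean 1 and second moment at most $e^\epsilon\le e$. Let $\mathcal S'$ be an independent copy of $\mathcal S$. At most $2n|\mathcal S|$ dyads touch $V(\mathcal S)$. So the likelihood ratio of the mixture with respect to $P_\infty$ has second moment at most
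$$
E\,e^{|V(\mathcal S)\cap V(\mathcal S')|}\le E\exp\{2(e^2-1)n\pi|\mathcal S|\}\le\exp\{O(n^3\pi^2)\}\to1 .
$$
The total variation distance to $P_\infty$ therefore tends to zero. ∎
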